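# Score-Based Inference in Models with Set-Valued Predictions and Finitely Many Outcomes: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main results of Kaido and Molinari (2024) on possibly misspecified incomplete models with finitely many outcomes. Under smoothness and positivity conditions, the profiled likelihood has a score. Under their conditions on the first-stage estimator, the average score is asymptotically normal and Rao's statistic yields a uniformly valid confidence set. The proof (i) rests on one summation-by-parts identity; (ii) gives the score in closed form; (iii) obtains differentiability and orthogonality from the same lemma; (iv) needs neither their fixed-support nor their irredundancy assumption. We specify the version of the score and state two conditions that the original argument uses implicitly: local uniform integrability of derivatives and a uniform lower bound on variances. Examples show that none of these three can be omitted.

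**Keywords:** Misspecification, partial identification, profiled likelihood, Rao's score statistic.

## 1. Introduction

Economic theory often restricts an outcome to a set without saying which element occurs, and the theory is usually only an approximation. Kaido and Molinari (2024, henceforth KM) address both difficulties by extending White (1982) to incomplete models. They project the distribution of the data, in Kullback-Leibler divergence, on the distributions that the model allows, and base inference on the score of the resulting likelihood. Their central result is that estimating the distribution of the data has no first-order effect on the average score. Inverting Rao's test then gives a uniformly valid confidence set.

The difficult steps are to show that the score exists and that its mean is orthogonal to the first stage. For existence, KM pass to a smallest core determining class (Luo, Ponomarev, and Wang, 2025), prove a constraint qualification, apply a sensitivity theorem for nonlinear programs (Gauvin and Janin, 1990), and solve the Kuhn-Tucker system. For orthogonality, they return to selection mechanisms through Artstein (1983) and adapt Newey (1994).

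We prove their Theorems 3.1, 3.3, and 3.4 without these tools, in three steps. First, the projection is described by a chain of nested events. The chain splits the outcomes into blocks, the model fixes the probability of each block, and the data fix the shares within it. Second, we take as score the ordinary multinomial score of the block containing the outcome. Several chains may describe the same projection, but summation by parts shows that all have the same mean score. Third, chains are finite in number, so a chain that works close enough to a point also works at that point. Moving the parameter then gives differentiability, and moving the data distribution gives orthogonality.

The argument dispenses with KM's Assumption 1(e)-(f), which they describe as restrictive. It also makes explicit three points that their statements leave open:

1. Derivatives must be locally uniformly integrable, where KM appeal to dominated convergence.
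2. The lower bound on variances must be uniform, where KM pass to a limiting covariance matrix.
3. The version of the score must be specified. We cover their entry game formulas and the gradient of the log profiled likelihood wherever it exists.

Appendix C shows that the conclusions can fail if any of these is omitted.

**Related Literature.** The description of the projection by level sets, in Lemma 3.1(i)-(ii), is classical. It goes back to Huber and Strassen (1973) for capacities and Fujishige (1980) for polymatroids; see Bach (2013). We include a direct proof. Kaido and Zhang (2019) apply Huber-Strassen theory to testing in incomplete models. Djolonga and Krause (2017) and Blondel et al. (2020) differentiate related projections block by block, and our use of finitely many smooth pieces is standard (Scholtes, 2012). Our contribution is to derive KM's score and its orthogonality from this structure. The subsequent asymptotic expansion and subsequence argument follow KM, and the expansion goes back to Andrews (1994) and Newey (1994). Lemma B.1 combines symmetrization with a special case of a theorem of Raikov (see Giné, 1980), which we reprove.

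**Outline.** Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the proofs and Appendix C the counterexamples.

## 2. Notation and Motivating Example

We observe $(Y,X)\sim P_0$, with $Y$ in a finite set $\mathcal Y$ and conditional probabilities $p_0(y|x)$. Let $\Delta$ be the probability simplex on $\mathcal Y$ and $\Delta^\circ$ its strictly positive part. For a function $a$ on $\mathcal Y$, write $a(A)=\sum_{y\in A}a(y)$.

Given $\theta\in\Theta\subset\mathbb R^d$ and a latent $U\sim F_\theta$, the model predicts a nonempty random set $G(U|x;\theta)\subseteq\mathcal Y$. Define

$$
\nu_\theta(A|x)=F_\theta\big(G(U|x;\theta)\subseteq A\big),\qquad
\mathfrak q_{\theta,x}=\{q\in\Delta:\ q(A)\ge\nu_\theta(A|x)\ \text{ for all }A\subseteq\mathcal Y\}.
$$

The law of any random element of $G$ clearly lies in $\mathfrak q_{\theta,x}$. The converse is Artstein's theorem, which we do not use. The profiled likelihood and the pseudo-true set are

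$$
L(\theta|x)=\sup_{q\in\mathfrak q_{\theta,x}}\sum_y p_0(y|x)\ln q(y),\qquad
L(\theta)=\mathbb E[L(\theta|X)],\qquad
\Theta^*(P_0)=\arg\max_{\theta\in\Theta}L(\theta).
$$

All gradients are with respect to $\theta$.

**Example 1** (Entry game). In the two-firm game of Tamer (2003), $\mathcal Y=\{00,11,10,01\}$. The set of equilibria is $\{y\}$ with probability $m_y$ and $\{10,01\}$ with probability $m_*$, where these probabilities depend on $(\theta,x)$. Hence $\nu_\theta(A|x)=\sum_{y\in A}m_y+m_*\mathbf 1(\{10,01\}\subseteq A)$. $\square$

## 3. Inference Based on Chains of Events

### 3.1. The Profiled Likelihood

**Assumption 1.**

(a) $\mathcal Y$ is finite and $p_0(y|x)\ge\underline c>0$ for all $(y,x)$.

(b) Almost surely, each $\nu_\theta(A|X)$ is continuously differentiable in $\theta$. The variable $N_\theta(X)=\max_A\|\nabla\nu_\theta(A|X)\|$ is square integrable for each $\theta$, and uniformly integrable as $\theta$ ranges over some neighborhood of each $\theta^*\in\Theta^*(P_0)$.

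(c) $\Theta^*(P_0)\subset\operatorname{int}\Theta$.

(d) For some $c>0$ and almost every $x$, $F_\theta(y\in G(U|x;\theta))\ge c$ for all $y$ and $\theta$.

KM's conditions imply all of this except the uniform integrability. We use it only to differentiate under the expectation, and it holds if there is an integrable local envelope or if $\mathbb E[N_\theta(X)^2]$ is locally bounded. Their lower bound on the projection implies (d), because every $q\in\mathfrak q_{\theta,x}$ has $q(y)\le F_\theta(y\in G)$. We do not restrict the support of $G$ or the active constraints. The kinks in KM's Online Appendix D remain excluded, since there (b) fails.

Fix an $x$ at which (b) and (d) hold, and drop it from the notation. The compact convex set $\mathfrak q_\theta$ contains the law of a uniform draw from $G$, whose entries are at least $c/|\mathcal Y|$. So $L(\theta|x)$ is bounded. By strict concavity, for each $p\in\Delta^\circ$ the function $\sum_y p(y)\ln q(y)$ has a unique maximizer $q^*_{\theta,p}$ on $\mathfrak q_\theta$, and this maximizer is strictly positive.

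**Definition 3.1.** A *chain* $\pi$ is a sequence $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_k=\mathcal Y$. Its blocks, weights, and candidate distribution are

$$
B_j=A_j\setminus A_{j-1},\qquad w_j(\theta)=\nu_\theta(A_j)-\nu_\theta(A_{j-1}),\qquad
q^\pi_{\theta,p}(y)=w_j(\theta)\frac{p(y)}{p(B_j)}\quad(y\in B_j).
$$

The chain is *admissible* at $(\theta,p)$ if $q^\pi_{\theta,p}\in\mathfrak q_\theta$ and $w_j(\theta)/p(B_j)$ is nonincreasing in $j$.

By construction,

$$
q^\pi_{\theta,p}(A_j)=\nu_\theta(A_j)\quad\text{for all }\theta\text{ and }j. \tag{3.1}
$$

When the weights are positive, put

$$
s^\pi_\theta(y)=\nabla\ln q^\pi_{\theta,p}(y)=\frac{\nabla w_j(\theta)}{w_j(\theta)}\quad(y\in B_j). \tag{3.2}
$$

This expression does not involve $p$.

**Lemma 3.1.** *Let Assumption 1 hold, and let $\theta\in\operatorname{int}\Theta$ and $p\in\Delta^\circ$.*

*(i) Some chain is admissible at $(\theta,p)$.*

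*(ii) Every such chain satisfies $q^\pi_{\theta,p}=q^*_{\theta,p}$ and $\|s^\pi_\theta(y)\|\le 2N_\theta/(c\,p(y))$.*

*(iii) The vector $g(\theta,p)=\sum_y p(y)s^\pi_\theta(y)$ is the same for all such chains.*

*(iv) There is a neighborhood of $(\theta,p)$ such that any chain admissible at one of its points is admissible at $(\theta,p)$.*

### 3.2. The Score Function

Select an admissible chain $\pi$ measurably for each $(\theta,x,p)$, for instance the first admissible one in a fixed list running from longer chains to shorter ones. Define the score by

$$
s_\theta(y|x;p)=s^\pi_\theta(y|x).
$$

Its values on the boundaries of $\Theta$ and $\Delta$ may be set arbitrarily. When $p$ is a conditional distribution, the last argument means $p(\cdot|x)$. The results below hold for every such selection.

**Theorem 3.1** (KM, Theorem 3.1). *Under Assumption 1, for almost every $x$ the function $L(\cdot|x)$ is continuously differentiable on $\operatorname{int}\Theta$. For $\theta\in\operatorname{int}\Theta$, $\mathbb E\|s_\theta(Y|X;p_0)\|^2<\infty$ and*

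$$
\nabla L(\theta|x)=\mathbb E[s_\theta(Y|X;p_0)\mid X=x].
$$

*Moreover, $\mathbb E[s_{\theta^*}(Y|X;p_0)]=0$ for every $\theta^*\in\Theta^*(P_0)$.*

**Example 1** (Continued). Let $\eta_1=m_{10}+m_{01}+m_*$, $\eta_2=m_{10}+m_*$, $\eta_3=m_{10}$, and $z=\eta_1p(10)/(p(10)+p(01))$. Take $\{00\}$ and $\{11\}$ as blocks, with weights $m_{00}$ and $m_{11}$.

- If $\eta_3\le z\le\eta_2$, add the block $\{10,01\}$, with weight $\eta_1$.
- If $z>\eta_2$, add $\{01\}$ before $\{10\}$, with weights $\eta_1-\eta_2$ and $\eta_2$.
- If $z<\eta_3$, add $\{10\}$ before $\{01\}$, with weights $\eta_3$ and $\eta_1-\eta_3$.

Sorting the blocks by decreasing $w_j/p(B_j)$ respects these orders and gives an admissible chain. Formula (3.2) is then KM's score for this game. $\square$

**Remark 3.1.** In general KM compute the score as $\nabla\ln q^*_{\theta,p}$ (their Section 4). Wherever this gradient exists, it equals $s^\pi_\theta$ for an admissible $\pi$. Indeed, given $v\in\mathbb R^d$, some $\pi$ is admissible at $(\theta+v/m,p)$ for infinitely many integers $m$, and hence at $(\theta,p)$. Then $\ln q^*$ and $\ln q^\pi$ have the same derivative in direction $v$. For each $\pi$ the directions of agreement form a subspace, and $\mathbb R^d$ is not a finite union of proper subspaces.

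### 3.3. Asymptotic Distribution of the Average Score and Rao's Statistic

Let $\mathcal H$ be a set of conditional distributions containing $p_0$, with pseudo-metric $\|\cdot\|_{\mathcal H}$, and let $\hat p_n$ estimate $p_0$. Define

$$
\bar s_{n,\theta}(p)=\frac1n\sum_{i=1}^n s_\theta(Y_i|X_i;p),\qquad
M_\theta(p)=\mathbb E[s_\theta(Y|X;p)],\qquad
\mathbb G_{n,\theta}=\sqrt n\,(\bar s_{n,\theta}-M_\theta).
$$

Let $D_\theta[p-p_0]$ be the derivative of $t\mapsto M_\theta(p_0+t(p-p_0))$ at zero. Lemma A.1 shows that it exists. Statements about suprema refer to outer probability.

**Assumption 2.** For each $\theta^*\in\Theta^*(P_0)$ there are $C,\delta>0$ such that, whenever $p\in\mathcal H$ and $\|p-p_0\|_{\mathcal H}\le\delta$,

$$
\big\|M_{\theta^*}(p)-M_{\theta^*}(p_0)-D_{\theta^*}[p-p_0]\big\|\le C\|p-p_0\|^2_{\mathcal H}.
$$

**Assumption 3.** (i) The observations are i.i.d. from $P_0$. (ii) $\hat p_n\in\mathcal H$ with probability tending to one, and $\|\hat p_n-p_0\|_{\mathcal H}=o_P(n^{-1/4})$. (iii) For each $\theta^*\in\Theta^*(P_0)$ and each $\delta_n\to0$,

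$$
\sup_{p\in\mathcal H:\ \|p-p_0\|_{\mathcal H}\le\delta_n}\|\mathbb G_{n,\theta^*}(p)-\mathbb G_{n,\theta^*}(p_0)\|=o_P(1).
$$

These are KM's Assumptions 2 and 3, without their central limit condition. Let $\Sigma_\theta$ be the covariance matrix of $s_\theta(Y|X;p_0)$.

**Theorem 3.2** (KM, Theorem 3.3). *Under Assumptions 1-3, for every $\theta^*\in\Theta^*(P_0)$,*

$$
\sqrt n\,\bar s_{n,\theta^*}(\hat p_n)=\sqrt n\,\bar s_{n,\theta^*}(p_0)+o_P(1)\ \xrightarrow{d}\ N(0,\Sigma_{\theta^*}).
$$

Fix $\varepsilon>0$. For a covariance matrix $\Sigma$ with positive diagonal and correlation matrix $\Xi(\Sigma)$, the regularization of Andrews and Barwick (2012) is

$$
R(\Sigma)=\Sigma+\max\{\varepsilon-\det\Xi(\Sigma),0\}\operatorname{diag}(\Sigma).
$$

Let $\hat\Sigma_{n,\theta}$ be the sample covariance matrix of the $s_\theta(Y_i|X_i;\hat p_n)$, and $c_{d,\alpha}$ the $1-\alpha$ quantile of $\chi^2_d$. KM's statistic and confidence set are

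$$
T_n(\theta)=n\,\bar s_{n,\theta}(\hat p_n)^\top R(\hat\Sigma_{n,\theta})^{-1}\bar s_{n,\theta}(\hat p_n),\qquad
CS_n=\{\theta\in\Theta:T_n(\theta)\le c_{d,\alpha}\}.
$$

**Corollary 3.1.** *Let Assumptions 1-3 hold and $\theta^*\in\Theta^*(P_0)$. Suppose $\Sigma_{\theta^*}$ has positive diagonal and $\hat\Sigma_{n,\theta^*}\xrightarrow{p}\Sigma_{\theta^*}$. Then $\limsup_n P_0(T_n(\theta^*)>c_{d,\alpha})\le\alpha$. If $\det\Xi(\Sigma_{\theta^*})\ge\varepsilon$, then $T_n(\theta^*)\xrightarrow{d}\chi^2_d$.*

KM state the exact $\chi^2_d$ limit for every nonsingular $\Sigma_{\theta^*}$. The determinant condition is needed, since otherwise the regularization persists and the limit is strictly smaller.

**Theorem 3.3** (KM, Theorem 3.4). *Let every law in a class $\mathcal P$ satisfy Assumption 1. Suppose the following hold uniformly over $P\in\mathcal P$ and $\theta^*\in\Theta^*(P)$: Assumption 2 (with common $C,\delta$), Assumption 3, $\|\hat\Sigma_{n,\theta^*}-\Sigma_{\theta^*}\|=o_P(1)$, and a positive lower bound on the diagonal of $\Sigma_{\theta^*}$. Then*

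$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta^*\in\Theta^*(P)}P(\theta^*\in CS_n)\ge1-\alpha .
$$

No uniformity is required in Assumption 1, so KM's conditions 1(c)′ and 1(e)′ are not needed.

## 4. Conclusions

Under Assumption 1, the profiled likelihood of an incomplete model is pieced together from finitely many multinomial likelihoods. Where the pieces meet, their mean scores agree. This accounts for both the existence of the score and its orthogonality to the first stage, without a constraint qualification.

## Appendix A: Proofs of Main Theorems

Let $r>0$ be a function on $\mathcal Y$, and let $a$ be a scalar or vector function with $a(\mathcal Y)=0$. Writing $r(y)=\int_0^\infty\mathbf 1(r(y)>t)\,dt$ gives the summation-by-parts identity

$$
\sum_y r(y)a(y)=-\int_0^\infty a(\{r\le t\})\,dt. \tag{A.1}
$$

**Proof of Lemma 3.1.** We drop the subscripts $(\theta,p)$.

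**Part (i).** Let $r=p/q^*$. Let $\tilde q$ be the law of the element of $G$ with the largest $r$, breaking ties by a fixed order. This element lies in $\{r\le t\}$ exactly when all of $G$ does, so $\tilde q(\{r\le t\})=\nu(\{r\le t\})$. Since $\tilde q\in\mathfrak q_\theta$, the derivative of the objective at $q^*$ toward $\tilde q$ is nonpositive. By (A.1),

$$
0\ge\sum_y r(y)\big(\tilde q(y)-q^*(y)\big)=\int_0^\infty\big[q^*(\{r\le t\})-\nu(\{r\le t\})\big]\,dt .
$$

The integrand is a nonnegative right-continuous step function, so it vanishes. Let $\pi$ be the chain of the distinct sets $\{r\le t\}$. Then $q^*(B_j)=w_j$, and $q^*$ is proportional to $p$ on each block, so $q^\pi=q^*$. The ratio $w_j/p(B_j)$ is the value of $1/r$ on $B_j$, which decreases in $j$.

**Part (ii).** Let $\pi$ be admissible. By Assumption 1(d), $w_k=1-\nu(A_{k-1})\ge c$. Hence $w_j/p(B_j)\ge w_k/p(B_k)\ge c$ for all $j$. This gives $q^\pi>0$ and, by (3.2), the bound on $s^\pi$.

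Let $r=p/q^\pi$. It is constant on each block and nondecreasing in $j$, so every set $\{r\le t\}$ belongs to the chain. For $q\in\mathfrak q_\theta$, the inequality $\ln u\le u-1$, (A.1), and (3.1) give

$$
\sum_y p(y)\ln\frac{q(y)}{q^\pi(y)}\le\sum_y r(y)\big(q(y)-q^\pi(y)\big)
=\int_0^\infty\big[\nu(\{r\le t\})-q(\{r\le t\})\big]\,dt\le0 .
$$

Thus $q^\pi=q^*$.

**Part (iii).** By (3.1), $\nabla q^\pi(A_j)=\nabla\nu(A_j)$, and in particular $\nabla q^\pi(\mathcal Y)=0$. Apply (A.1) with $a=\nabla q^\pi$ and the same $r$:

$$
\sum_y p(y)s^\pi(y)=\sum_y r(y)\nabla q^\pi(y)=-\int_0^\infty(\nabla\nu)(\{r\le t\})\,dt .
$$

Since $r=p/q^*$ by (ii), the right side does not depend on $\pi$.

**Part (iv).** Admissibility consists of weak inequalities between continuous functions of $(\theta,p)$. Each of the finitely many chains inadmissible at $(\theta,p)$ is therefore inadmissible nearby. $\blacksquare$

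**Proof of Theorem 3.1.** Fix $x$ and $\theta\in\operatorname{int}\Theta$. Put $p=p_0(\cdot|x)$, and let $\Pi$ be the set of chains admissible at $(\theta,p)$. For $\pi\in\Pi$, the function $\ell^\pi(\vartheta)=\sum_yp(y)\ln q^\pi_{\vartheta,p}(y)$ is continuously differentiable near $\theta$.

By Lemma 3.1(ii)-(iii), these finitely many functions all have value $L(\theta|x)$ and gradient $g(\theta,p)$ at $\theta$. By (i), (ii), and (iv), for each $\vartheta$ near $\theta$ there is $\pi\in\Pi$ with $L(\vartheta|x)=\ell^\pi(\vartheta)$ and $g(\vartheta,p)=\nabla\ell^\pi(\vartheta)$. Hence, as $\vartheta\to\theta$,

$$
L(\vartheta|x)=L(\theta|x)+g(\theta,p)^\top(\vartheta-\theta)+o(\|\vartheta-\theta\|),\qquad g(\vartheta,p)\to g(\theta,p).
$$

This proves continuous differentiability and the formula for the gradient.

By (ii), both $\|s_\theta(y|x;p_0)\|$ and $\|\nabla L(\theta|x)\|$ are at most $2N_\theta(x)/(c\underline c)$. So the score is square integrable, and $\nabla L(\theta|X)$ is uniformly integrable near $\theta^*$. It follows that $\mathbb E[\nabla L(\theta|X)]$ is continuous at $\theta^*$. For small $v$, Fubini's theorem gives

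$$
L(\theta^*+v)-L(\theta^*)=\int_0^1\mathbb E[\nabla L(\theta^*+tv|X)]^\top v\,dt .
$$

Thus $L$ has gradient $\mathbb E[s_{\theta^*}(Y|X;p_0)]$ at the interior maximizer $\theta^*$, and this gradient is zero. $\blacksquare$

We next vary $p$ in place of $\theta$.

**Lemma A.1.** *Under Assumption 1, $D_\theta[p-p_0]$ exists and equals zero for every $\theta\in\operatorname{int}\Theta$ and every conditional distribution $p$.*

*Proof.* Fix $x$, write $h=p-p_0$, and let $p_t=p_0+th$ for $|t|\le\underline c/2$, so that $p_t\ge\underline c/2$. Put

$$
\psi(t)=g(\theta,p_t),\qquad b(t)=\sum_yh(y)s_\theta(y|x;p_t).
$$

By Lemma 3.1(ii), $\|b(t)\|\le K(x)\equiv8N_\theta(x)/(c\underline c)$.

Fix $t$. For $u$ near $t$, the chain selected at $p_u$ is admissible at $p_t$ by (iv). Its score does not involve $p$, so (iii) gives $\sum_yp_t(y)s_\theta(y|x;p_u)=\psi(t)$. Equivalently,

$$
\psi(u)-\psi(t)=(u-t)\,b(u)\quad\text{for all $u$ near $t$}. \tag{A.2}
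$$

So $\psi$ is continuous, and its difference quotients at every point are locally bounded by $K(x)$. It is therefore $K(x)$-Lipschitz. Now

$$
\sum_yp_0(y|x)\big[s_\theta(y|x;p_t)-s_\theta(y|x;p_0)\big]=\psi(t)-\psi(0)-t\,b(t).
$$

The right side has norm at most $2K(x)|t|$, and by (A.2) it is exactly zero for all small $t$. Divide by $t$, integrate over $x$, and apply dominated convergence. $\blacksquare$

**Proof of Theorem 3.2.** By Assumption 3(ii), there is a decreasing sequence $\delta_n=o(n^{-1/4})$ such that $\hat p_n$ lies in $\mathcal H_n=\{p\in\mathcal H:\|p-p_0\|_{\mathcal H}\le\delta_n\}$ with probability tending to one. By Lemma A.1 and Assumptions 2 and 3(iii), for large $n$,

$$
\sup_{p\in\mathcal H_n}\sqrt n\,\|\bar s_{n,\theta^*}(p)-\bar s_{n,\theta^*}(p_0)\|
\le\sup_{p\in\mathcal H_n}\|\mathbb G_{n,\theta^*}(p)-\mathbb G_{n,\theta^*}(p_0)\|+C\sqrt n\,\delta_n^2=o_P(1). \tag{A.3}
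$$

This proves the expansion. The limit follows from Theorem 3.1 and the central limit theorem. $\blacksquare$

**Proof of Corollary 3.1.** Write $\Sigma=\Sigma_{\theta^*}$. The map $R$ is continuous at $\Sigma$, and $R(\Sigma)\succeq\Sigma$. Also $R(\Sigma)$ is positive definite, because it equals $\Sigma+\varepsilon\operatorname{diag}(\Sigma)$ when $\Sigma$ is singular. Hence, with $\xi\sim N(0,I_d)$,

$$
T_n(\theta^*)\xrightarrow{d}\xi^\top\Sigma^{1/2}R(\Sigma)^{-1}\Sigma^{1/2}\xi\le\|\xi\|^2, \tag{A.4}
$$

with equality when $\det\Xi(\Sigma)\ge\varepsilon$. The portmanteau theorem gives the bound on the rejection probability. $\blacksquare$

**Proof of Theorem 3.3.** Under the hypotheses, a single sequence $\delta_n$ serves for all pairs $(P,\theta^*)$, and (A.3) holds uniformly. Rescale the coordinates of the score so that $\Sigma_{\theta^*}$ has unit diagonal. This leaves $T_n$ unchanged. The scale factors are uniformly bounded, so (A.3) and the consistency of $\hat\Sigma_{n,\theta^*}$ remain uniform.

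If the theorem failed, there would be pairs $(P_n,\theta_n^*)$ whose rejection probabilities converge, along a subsequence, to a limit above $\alpha$. Along a further subsequence, the correlation matrices $\Sigma_{\theta_n^*}$ converge to a correlation matrix $\Sigma$. By Lemma B.1, each coordinate of the score satisfies Lindeberg's condition. The Lindeberg-Feller theorem and (A.3) give $\sqrt n\,\bar s_{n,\theta_n^*}(\hat p_n)\xrightarrow{d}N(0,\Sigma)$. As $\hat\Sigma_{n,\theta_n^*}\xrightarrow{p}\Sigma$, (A.4) holds along this subsequence. The limiting rejection probability is thus at most $\alpha$, a contradiction. $\blacksquare$

## Appendix B: A Lemma Used in the Proof of Theorem 3.3

KM take the central limit theorem along sequences $(P_n,\theta_n^*)$ from their Assumption 3. A reader who grants it can skip this appendix, which derives it from the other hypotheses.

**Lemma B.1.** *Under the hypotheses of Theorem 3.3, take any sequence $(P_n,\theta_n^*)$. Let $Z_i$ be a fixed coordinate of $s_{\theta_n^*}(Y_i|X_i;p_0)$, scaled to unit variance, where $p_0$ is the conditional law under $P_n$. Then $\mathbb E[Z_1^2\mathbf 1(Z_1^2\ge\kappa n)]\to0$ for every $\kappa>0$.*

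*Proof.* Define $\hat Z_i$ with the same scaling and $\hat p_n$ in place of $p_0$. Let $a_i=\hat Z_i-Z_i$, and draw fair signs $e_i$ independently of each other and of the data. Given the signs, the observations with each sign form an i.i.d. sample. With probability tending to one, both sample sizes $k$ lie in $[n/3,n]$. Since $\mathcal H_n\subseteq\mathcal H_k$, the uniform version of (A.3) applies to each sample. Hence

$$
V\equiv\frac1n\Big(\sum_ie_ia_i\Big)^2=o_P(1).
$$

Given the data, $V$ has mean $v=n^{-1}\sum_ia_i^2$ and second moment at most $3v^2$. The Paley-Zygmund inequality, $P(V\ge\mathbb EV/2)\ge(\mathbb EV)^2/(4\mathbb EV^2)$, shows that $V\ge v/2$ with conditional probability at least $1/12$. So $v=o_P(1)$.

The sample variance of the $\hat Z_i$ tends to one in probability. Their sample mean tends to zero by (A.3) and Chebyshev's inequality. Since $v=o_P(1)$, the triangle inequality gives $n^{-1}\sum_iZ_i^2\xrightarrow{p}1$.

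By bounded convergence and independence, $(\mathbb E\,e^{-Z_1^2/n})^n\to e^{-1}$, so $n\,\mathbb E[1-e^{-Z_1^2/n}]\to1=\mathbb EZ_1^2$. Thus $n\,\mathbb E[\phi(Z_1^2/n)]\to0$ for $\phi(t)=t-1+e^{-t}\ge0$. By convexity, $\phi(t)\ge t\,\phi(\kappa)/\kappa$ for $t\ge\kappa$, which gives the claim. $\blacksquare$

## Appendix C: Additional Examples

The first two examples use a complete binary model in which $G=\{1\}$ with probability $f_\theta(x)$ and $G=\{0\}$ otherwise, while $p_0(1|x)=3/4$. Then $L(\theta|x)=\lambda(f_\theta(x))$, where $\lambda(f)=\frac34\ln f+\frac14\ln(1-f)$.

**Example C.1** (Integrability at each $\theta$ is not enough). Let $X$ be uniform on $[0,1]$ and $\Theta=[-1,1]$. Take a smooth $\varphi$ supported in $[1,2]$ with $\int\varphi(t)t^{-2}dt=2$. Since $\lambda'(1/2)\ne0$, for small $a>0$ we can define $f_\theta(x)$ near $1/2$ by

$$
L(\theta|x)=\lambda(1/2)+a[\theta-\varphi(\theta/x)],\qquad x>0.
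$$

This is smooth in $\theta$, and for each $\theta$ its derivative is bounded in $x$. Integration gives $L(\theta)=\lambda(1/2)-a|\theta|$, so $\Theta^*=\{0\}$. Yet the mean score at zero is $a\ne0$. $\square$

**Example C.2** (A positive variance for each $P$ is not enough). Let $f_\theta(x)=\frac12+\theta x$, $\Theta=[-\frac14,\frac14]$, $\mathcal H=\{p_0\}$, and $\hat p_n=p_0$. Under $P_t$, for $0<t<\frac12$, let $X=1-t$ with probability $t$ and $X=-t$ otherwise.

The score at zero is $2X(2Y-1)$. It is bounded, with mean zero and variance $4t(1-t)>0$. By strict concavity $\Theta^*=\{0\}$, and every hypothesis of Theorem 3.3 holds except the uniform variance bound. For $t=n^{-2}$, all $X_i$ equal $-t$ with probability tending to one. Then $T_n(0)\xrightarrow{p}\infty$, and coverage tends to zero. $\square$

**Example C.3** (The version of the score matters). Take no covariates, $p_0$ uniform on $\{1,2,3\}$, and $\Theta=[0.1,0.9]$. Let $G=\{1,2\}$ with probability $\theta$ and $G=\{3\}$ otherwise, so that $\theta^*=2/3$. KM's proof builds the score from an unspecified left inverse of the matrix of active constraints. Two choices give

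$$
s=\Big(\frac1\theta,\ \frac1\theta,\ -\frac1{1-\theta}\Big),\qquad
\tilde s(p)=\Big(\frac{p(1)+p(2)}{\theta\,p(1)},\ 0,\ -\frac1{1-\theta}\Big).
$$

Both satisfy the conclusions of Theorem 3.1, and the first has the form (3.2). Let $\hat p_n$ be the empirical frequencies. Both versions are smooth in $p$ near $p_0$, so Assumptions 2-3 hold for both. The sample averages of $\tilde s(\hat p_n)$ and $s$ coincide, and so have asymptotic variance $9/2$ at $\theta^*$. But $\tilde s(p_0)$ has variance $6$. The conclusion of Theorem 3.2 therefore fails for $\tilde s$. $\square$
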